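\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\bt}{\mathcal{T}}
\newcommand{\nil}{\langle\,\rangle}
\newcommand{\lst}[1]{\langle #1\rangle}
\newcommand{\Rec}{{\tt Rec}}
\newcommand{\Cond}{{\tt Cond}}
\newcommand{\conc}{{\tt conc}}

\begin{document}
\title{On Effects of Transactions over Locally Simple Document Theories with Relaxed Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the locally simple document theories of Mantsivoda and Ponomaryov, in which dependencies between transactions are acyclic. Their effects can be non-elementary, and the known polynomial bound forbids creating documents in loops. Both results assume that pending instructions are served as a stack. We determine how far this restriction can be lifted when they are served as a queue instead, with any of the $w$ oldest allowed to go next. For constant $w$, every fixed locally simple theory of depth $k\geqslant 1$ terminates in $O(n^{2^E})$ steps on inputs of size $n$, where $E=\binom{k+w-1}{w}$, and this degree is optimal. If $w$ is a non-decreasing function of the current model size, then all locally simple theories have quasi-polynomial bounds iff $w(n)\leqslant(\log\log n)^{o(1)}$. For $w(n)=\lceil(\log\log n)^\lambda\rceil$, $\lambda>0$, and $k\geqslant\lceil 1/\lambda\rceil+3$, the worst case lies exactly at level $k-\lceil 1/\lambda\rceil$ of the Ackermann hierarchy. The lower bounds use one document form and no fields.
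\end{abstract}

\section{Introduction}

In \cite{MP}, Mantsivoda and Ponomaryov have analyzed transactions in the Document Modeling approach \cite{docmodels} to Business Process Management. A document theory specifies daemons, which react to an instruction by generating further instructions, and the resulting process is called the chase. Its termination is undecidable in general, but is guaranteed for \emph{locally simple} theories, whose dependency graph is acyclic. Two results of \cite{MP} concern the cost of the chase for such theories. By Theorem~3 there, a theory and an input of size linear in $k,n$ can produce a number of documents that is $k$-fold exponential in $n$. By Theorem~4 there, this number is polynomial if no loop can lead to the creation of a document. The latter condition excludes many ordinary transactions, such as issuing an invoice for every open order, so one would like to know how far it can be weakened.

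The answer depends on a detail of the semantics. The list of pending instructions is called a queue in \cite{MP}, but it is extended and consumed at the same end, so it behaves as a stack. We consider what happens when new instructions join the other end. Strict first-in-first-out order is a strong assumption: if $w$ workers fetch instructions from a common queue, and each instruction takes effect atomically when its worker finishes, then any of the $w$ oldest instructions can take effect next. We call $w$ the size of the \emph{window} and allow it to grow with the model.

It is known from active databases that the discipline of serving triggers affects expressiveness and decidability \cite{PV,BDR}. Windows correspond to the out-of-order relaxation of a queue studied in \cite{HKPSS}. For some algorithms such relaxation is cheap: a fair randomized scheduler with relaxation $w$ adds only $\mathrm{poly}(w)$ expected iterations to the greedy computation of a maximal independent set in random order \cite{ABKN}. The fast growth caused by nested bounded loops is classical \cite{MR}, and in the stack order our examples are just nested loops. The work closest to our last theorem is \cite{KLOW,OW}, which locates the thresholds at which hierarchies with a sublinear number of iterations become Ackermannian. We borrow from it the idea that using a root of the argument as the number of iterations costs only finitely many levels. In those papers the recursion is given, whereas here it has to be extracted from all possible schedules. We know of no earlier bounds on the chase in terms of the window.

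Our results are as follows. For a constant window, the restriction on loops can be dropped entirely: the chase of every fixed locally simple theory takes polynomial time. We find the optimal degree for the number of steps. It is $2^k$ for theories of depth $k$ in the strict queue order, and it rises steeply with the window. For depth $3$ and one, two, or four workers it equals $8$, $64$, and $32768$, respectively. Then we show that this improvement cannot be carried much further. Every unbounded non-decreasing window admits superpolynomial effects, and quasi-polynomial bounds hold for all locally simple theories precisely up to windows of size $(\log\log n)^{o(1)}$. Finally, for a window of size $(\log\log n)^\lambda$, with any $\lambda>0$, a single theory exceeds every tower of exponentials of fixed height, and we determine the exact level of growth for each depth $k\geqslant\lceil 1/\lambda\rceil+3$. Since the order of execution can change the outcome of transactions, our upper bounds concern the queue semantics only and do not speed up the chase of \cite{MP}.

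\section{Preliminaries}

We recall only the properties of document theories that are used in the proofs. The full syntax is given in \cite[Section 3]{MP}.

\subsection{Basics of Document Theories}

A \emph{model} is a list of tuples $\lst{sit,form,doc,ID}$, one for each version of a document. Here $sit$ is a history of instructions, $doc$ is a list of fields, and $ID$ is a natural number. All versions of a document have the same form. An \emph{instruction} creates a blank document ($CreateDoc$), sets a field of a document ($SetField$), or calls a transaction on a document. In the last two cases a daemon may \emph{generate} a list of further instructions. This list is a concatenation of at most $N$ instruction terms, where $N\geqslant 1$ depends only on the theory. Each term gives either one instruction, or one instruction for each document selected by a filter. A faulty instruction ends the chase, and we count it as the last step.

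The \emph{dependency graph} has vertices $(form,name)$, where $name$ is a field name, a transaction name, or $CreateDoc$. An edge from one vertex to another indicates that a daemon reacting to an instruction of the first kind contains a term giving instructions of the second kind. A theory is \emph{locally simple} if this graph is acyclic. Its \emph{depth} $k$ is then the number of edges in a longest path. The \emph{rank} of a generated instruction is the number of edges in a longest path from its vertex. Among the input instructions, we give rank $0$ to $CreateDoc$-instructions and rank $k$ to all others.

Let $|s|$ denote the number of elements of a list $s$. A fixed locally simple theory has the following properties.
\begin{description}
\item[(D1)] Executing an instruction adds at most one tuple to the model. Its history is the previous one extended by the instruction. Its document is blank, or is an earlier version with one value replaced by the value in the instruction. Its ID exceeds the largest earlier ID by at most one.
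\item[(D2)] An instruction generates at most $N\cdot\max(|model|,1)$ instructions. They can be computed in time polynomial in the length of the model and the instruction, written as strings.
\item[(D3)] An instruction generates only instructions of smaller rank. In particular, an instruction of rank $0$ generates nothing.
\end{description}
Property (D1) and the first part of (D2) are read off the definitions of the $Update$ function and the daemons. The second part of (D2) follows from \cite[Lemma~2]{MP}, which says that the terms used in daemons and filters can be evaluated and compared in polynomial time. Property (D3) holds because a generated transaction or $SetField$-instruction addresses an existing document of the form named in its vertex, and forms never change.

\subsection{Conventions on Growth Rates}

Logarithms are binary, and $f^{(a)}$ is the $a$-th iterate of $f$. A bound is \emph{quasi-polynomial} if it has the form $2^{(\log n)^{O(1)}}$. The \emph{Ackermann hierarchy} is defined for $u\geqslant 1$ by
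$$F_1(u)=2u,\qquad F_{i+1}(u)=F_i^{(u)}(u).$$
Thus $F_2(u)=2^uu$, and $F_3$ grows like a tower of exponentials of height $u$. The value $F_i(u)$ is non-decreasing in $i$ and $u$, and every primitive recursive function is eventually dominated by some $F_i$ (see, e.g., \cite{Schmitz}). A function has \emph{level at most $i$} if it is eventually bounded by $F_i^{(a)}$ for some $a$. It has \emph{level exactly $i$} if, in addition, it eventually exceeds $F_{i-1}^{(a)}$ for every $a$.

\section{Chase with a Window}

A \emph{state} is a pair $\lst{model,queue}$. We write a queue as a word with the oldest instruction on the left. A \emph{window function} is a non-decreasing function $w$ from natural numbers to positive integers. Constant window functions are denoted by $W$.

\begin{definition}[$w$-Chase]
The \emph{window} of a state consists of the first $w(|model|)$ instructions of its queue, or of the whole queue if it is shorter. A step of the \emph{$w$-chase} removes any instruction in the window, executes it, and appends the generated instructions to the right end of the queue. Among themselves, they are listed in the order in which the chase of \cite{MP} would serve them.

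For a theory $\bt$ and $n\geqslant 1$, let $L_{\bt,w}(n)$ be the supremum of the numbers of steps in finite $w$-chase sequences that start in a state with $|model|+|queue|\leqslant n$.
\end{definition}

By (D1), these sequences add at most $L_{\bt,w}(n)$ tuples to the model. If $w'\leqslant w$, then every $w'$-chase sequence is a $w$-chase sequence. The next two subsections prepare the upper and the lower bounds on $L_{\bt,w}$, respectively.

\subsection{Rounds}

Fix a locally simple theory of depth $k$ and a finite $w$-chase sequence that starts with $|model|+|queue|\leqslant n$. The \emph{volume} $V$ at a point of the sequence is $n$ plus the number of instructions generated so far. It bounds the number of steps made. It also bounds $|model|+|queue|$, since a step removes one instruction and adds at most one tuple. By (D2), one step multiplies the volume by at most $N+1$.

A \emph{segment} is a run of consecutive steps. Instructions pending at its start are called \emph{old}, and those generated during it are called \emph{new}. The \emph{first round} of a segment is its longest initial part in which only old instructions are executed.

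\begin{lemma}[Growth within a Round]\label{Lem:Round}
Let a segment start with volume $V$.
\begin{enumerate}
\item The volume after its first round is at most $(N+1)V^2$. It is at most $(1+aN)V$ if at most $a$ old instructions have positive rank.
\item If the segment continues after the first round, then fewer than $w(V)$ old instructions are pending at the end of that round.
\end{enumerate}
\end{lemma}
\begin{proof}
Only old instructions add tuples during the round, so $|model|\leqslant V$ holds up to and including its end. There are at most $V$ old instructions, each generates at most $NV$ instructions, and those of rank $0$ generate none. This gives the first point. The step following the round executes a new instruction, which is among the first $w(V)$ in the queue. All pending old instructions precede it, which gives the second point. \qed
\end{proof}

By repeatedly cutting off the first round, we split the whole sequence into non-empty \emph{rounds}. In a $W$-chase sequence, we call a round \emph{heavy} if at least $W$ instructions of positive rank are pending at its start. We count rounds with a truncated version of the multiset ordering \cite{DM}.

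\begin{lemma}[Number of Rounds]\label{Lem:Count}
A finite $W$-chase sequence has at most $\binom{k+W}{W}\leqslant(W+1)^k$ rounds, and at most $\binom{k+W-1}{W}$ of them are heavy.
\end{lemma}
\begin{proof}
The \emph{signature} of a round is the list of the $W$ largest ranks pending at its start, taken with multiplicities in non-increasing order and padded with zeros if necessary. We show that signatures strictly decrease in the lexicographic order.

Take a round other than the last one, and let $\rho$ be the largest rank executed in it. The round has generated an instruction, so $\rho\geqslant 1$. All old instructions of rank above $\rho$ remain pending, and all new instructions have rank below $\rho$. Let $b$ be the number of instructions of rank at least $\rho$ pending after the round. They are all old, so $b<W$ by Lemma~\ref{Lem:Round}. Before the round there were more than $b$ such instructions, and the additional ones had rank exactly $\rho$. Hence the signatures of this round and the next one agree in the first $b$ positions, while the entry in position $b+1$ drops from $\rho$ to a smaller value.

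There are $\binom{k+W}{W}$ non-increasing lists of length $W$ over $\{0,\ldots,k\}$. This number is at most $(W+1)^k$, since such a list is determined by the multiplicities of $1,\ldots,k$. The signature of a heavy round contains no zero, and there are $\binom{k+W-1}{W}$ such lists. \qed
\end{proof}

\subsection{An Extremal Document Theory}

For $k\geqslant 1$, we define a theory $\bt_k$ with a single form $A$, no fields, transaction names $T_1,\ldots,T_k$, and a filter that selects all documents. In the notation of \cite{MP}, let ${\tt DocFilter}$ be the term for this filter, and put
\begin{align*}
{\tt loop}_0&=\Rec[\nil,\ \conc(\lst{\lst{A,CreateDoc}},g(\alpha)),\ {\tt DocFilter}],\\
{\tt loop}_r&=\Rec[\nil,\ \conc(\lst{\lst{\nil,id,T_r}},g(\alpha)),\ {\tt DocFilter}]\qquad(1\leqslant r<k).
\end{align*}
There are no field triggers, and $ExecTrans$ is $\Cond[\theta_1,q_1]\ldots[\theta_k,q_k][queue]$. Here $\theta_r$ says that $T_r$ is called on a document of form $A$, and the queue extension in $q_r$ is $\conc({\tt loop}_{r-1},{\tt loop}_0)$. Recall that \cite{MP} serves such a list from its last element. The theory $\bt_k$ is locally simple and has depth $k$.

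Write $c$ or $t_0$ for the instruction $\lst{A,CreateDoc}$, and $t_r$ for a call of $T_r$ on any existing document. Then $t_r$ has rank $r$, and the theory amounts to the following:
\begin{center}
$c$ adds a document; over $D$ documents, $t_r$ generates $c^Dt_{r-1}^D$ \ ($1\leqslant r\leqslant k$).
\end{center}
Let $s_x$ be the state with the empty model and the queue $c^xt_k^x$, in which all calls address the document with ID $1$. We run the chase from $s_x$ by the \emph{least-rank rule}: among the instructions of least rank in the window, execute the oldest. The first step creates document $1$, so no faults occur. Since there are no fields, $|model|$ is the number of documents.

For the rest of this subsection, fix a window function $w$ and a number $x_*\geqslant 8$ such that
\begin{equation}\label{Eq:Small}
w(2x)\leqslant x/4\quad\text{for all }x\geqslant x_*.
\end{equation}
An \emph{$r$-batch of weight $x$} is a word $c^{a_1}t_r^{a_1}\cdots c^{a_l}t_r^{a_l}$ with $a_1+\cdots+a_l=x$. An \emph{$(r,x,b)$-state} is a state with $D$ documents and a queue $HB$ such that:
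\begin{itemize}
\item $H$ consists of $b$ instructions of ranks greater than $r$;
\item $B$ is an $r$-batch of weight $x\geqslant x_*$;
\item $D\leqslant x$ and $b<w(D)$.
\end{itemize}
In particular, $s_x$ is a $(k,x,0)$-state for $x\geqslant x_*$. The next lemma says that the rule squares the weight of a batch, up to a constant factor, and at the same time fills the window with postponed calls.

\begin{lemma}[Squaring a Batch]\label{Lem:Square}
Let $r\geqslant 1$. From an $(r,x,b)$-state with queue $HB$, the least-rank rule leads to an $(r-1,x',b+h)$-state with queue $Ht_r^hB'$, where
$$x'\geqslant x^2/4\qquad\text{and}\qquad w(\lceil x/2\rceil)\leqslant b+h+1\leqslant w(2x).$$
\end{lemma}
\begin{proof}
Call an instruction new if it is generated after the given state. The window size never decreases, so the window always includes position $b+1$. Hence, as long as it contains no new instruction, the rule executes instructions of $B$. It chooses $t_r$ only if the window contains no $c$, and then it chooses the oldest pending $t_r$. The $i$-th occurrence of $t_r$ in $B$ is preceded by at least $i$ occurrences of $c$. So, if it is executed in this phase, it is executed over at least $i$ documents.

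At the latest when $B$ is exhausted, the oldest new instruction enters the window. The rest of $B$ is then in the window too, and the rule executes the remaining occurrences of $c$ in $B$ one after another. Meanwhile, the oldest new instruction stays in the window. We arrive at a state with $D+x\leqslant 2x$ documents and a queue $Ht_r^hB'$, where $B'$ consists of all the new instructions and
$$b+h+1\leqslant w(D+x)\leqslant w(2x)\leqslant x/4.$$
Thus $x-h\geqslant 3x/4$ calls have been executed, and $B'$ is an $(r-1)$-batch of weight
$$x'\geqslant 1+2+\cdots+(x-h)\geqslant 9x^2/32\geqslant x^2/4\geqslant 2x\geqslant D+x.$$
So we have reached an $(r-1,x',b+h)$-state.

It remains to bound $h$ from below. Consider the state in which the last of the $x-h$ calls was chosen. It had at least $x-h\geqslant\lceil x/2\rceil$ documents. Its queue contained new instructions, because $x-h\geqslant 2$, but none of them was in the window. The window was therefore full and had at least $w(\lceil x/2\rceil)$ elements. It contained no $c$, so these elements belonged to $H$ or were among the $h+1$ pending occurrences of $t_r$. \qed
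\end{proof}

The postponed calls are later executed one at a time, each over the model built by its predecessors.

\begin{lemma}[Clearing a Batch]\label{Lem:Clear}
From an $(r,x,b)$-state with queue $HB$, the least-rank rule leads to a state with queue $H$ and at least $x$ documents. Call this run the \emph{clearing} of the state.

For $r\geqslant 1$, it consists of the run from Lemma~\ref{Lem:Square} followed by clearings of $(r-1,y_i,b+i)$-states for $i=h,h-1,\ldots,0$, separated by single steps. Here $y_h=x'$, and for $i\geqslant 1$ the weight $y_{i-1}\geqslant y_i$ is the number of documents at the end of the clearing with index $i$.
\end{lemma}
\begin{proof}
We use induction on $r$. If $r=0$, then $B=c^{2x}$ and the rule executes these instructions. Let $r\geqslant 1$. Lemma~\ref{Lem:Square} gives the state with index $h$. By the induction hypothesis, the clearing with index $i$ ends with the queue $Ht_r^i$ and with $y\geqslant y_i\geqslant x'\geqslant x$ documents. If $i=0$, we are done. Otherwise the rule executes $t_r$ and obtains the queue $Ht_r^{i-1}c^yt_{r-1}^y$. The window size already exceeded $b+h$, so this is an $(r-1,y,b+i-1)$-state. \qed
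\end{proof}

\section{Effects of Transactions}

We begin with constant windows and show that the least-rank rule realizes as many squarings as there can be heavy rounds. The recurrence in the lower bound is of the kind known from binomial checkpointing \cite{Griewank}.

\begin{theorem}[Exact Degree for a Constant Window]\label{Thm:Degree}
Let $k,W\geqslant 1$ and $E=\binom{k+W-1}{W}$.
\begin{enumerate}
\item For every locally simple theory $\bt$ of depth $k$, we have $L_{\bt,W}(n)=O(n^{2^E})$, where the constant depends on $\bt$ and $W$.
\item For $x\geqslant\max(8,4W)$, the $W$-chase of $\bt_k$ from $s_x$ by the least-rank rule creates at least $4(x/4)^{2^E}$ documents.
\end{enumerate}
Consequently, $L_{\bt_k,W}(n)=\Theta(n^{2^E})$.
\end{theorem}
\begin{proof}
Put $C=W(N+1)$. By Lemma~\ref{Lem:Round}, a heavy round takes the volume $V$ to at most $CV^2$, and any other round takes it to at most $CV$. By induction, the volume after $i$ rounds, $l$ of which are heavy, is at most $(C^in)^{2^l}$. Lemma~\ref{Lem:Count} bounds $i$ by a constant and $l$ by $E$, which proves the first point.

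For the second point, condition (\ref{Eq:Small}) holds with $x_*=\max(8,4W)$. Put $E(r,e)=\binom{r+e}{e+1}$. Then $E(0,e)=0$ and $E(r,0)=r$. Pascal's rule and induction on $e$ give
\begin{equation}\label{Eq:Pascal}
E(r,e)=1+\sum_{i=0}^{e}E(r-1,i)\qquad(r\geqslant 1).
\end{equation}
We claim that the clearing of an $(r,x,W-1-e)$-state ends with at least $4(x/4)^{2^{E(r,e)}}$ documents. For $r=0$, this is Lemma~\ref{Lem:Clear}. For $r\geqslant 1$, Lemma~\ref{Lem:Square} gives $h=e$ and $x'/4\geqslant(x/4)^2$. By induction, the clearing with index $i$ in Lemma~\ref{Lem:Clear} ends with at least $4(y_i/4)^{2^{E(r-1,e-i)}}$ documents. Composing these bounds for $i=e,\ldots,0$ and using (\ref{Eq:Pascal}) proves the claim. It remains to apply it to $s_x$, since $E(k,W-1)=E$. The last statement follows by taking $x=\lfloor n/2\rfloor$. \qed
\end{proof}

The dependence on $W$ comes from long delays. Suppose that no instruction is overtaken by more than a constant number $a$ of younger ones. Cut the sequence into phases, each lasting until all instructions pending at its start have been executed. A phase executes at most $a$ new instructions, so it takes the volume $V$ to at most $V+N(V+a)^2$. It also lowers the largest pending rank. The number of steps is then $O(n^{2^k})$, as in the strict queue order.

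A bound on the number of steps does not by itself bound the running time, since field values are arbitrary lists. However, rounds control their lengths as well.

\begin{theorem}[Tractability for a Constant Window]\label{Thm:Time}
Fix a locally simple theory $\bt$ and a constant $W$. Given a state of length $S$ as a string, and a choice of a window position for each step, the resulting $W$-chase sequence can be computed in time polynomial in $S$.
\end{theorem}
\begin{proof}
Consider a round that starts in a state of length $S'\geqslant 2$. It executes at most $S'$ instructions, of total length at most $S'$. By (D1), the history, the document, and the ID in each added tuple have length $O(S')$. Thus the model has length $O(S'^2)$ throughout the round. By (D2), each step takes time polynomial in $S'$. Hence the whole round is computed in time polynomial in $S'$, and it ends in a state of length polynomial in $S'$. By Lemma~\ref{Lem:Count}, the number of rounds is bounded by a constant. \qed
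\end{proof}

In the stack order, the resulting model can be exponentially long even if no documents are created. Indeed, $n$ calls of a transaction that replaces a field value $v$ by $\conc(v,v)$ multiply its length by $2^n$. For this reason we have quoted \cite[Theorem~4]{MP} as a bound on the number of documents. For $W=1$, all $n$ calls read the same value, so the two orders have different outcomes.

We now let the window grow and find the exact limits of polynomial and quasi-polynomial behavior.

\begin{theorem}[Thresholds for the Window]\label{Thm:Threshold}
Let $w$ be a window function.
\begin{enumerate}
\item $L_{\bt,w}$ is polynomially bounded for every locally simple $\bt$ iff $w$ is bounded.
\item $L_{\bt,w}$ is quasi-polynomially bounded for every locally simple $\bt$ iff $w(n)\leqslant(\log\log n)^{o(1)}$. In this case $L_{\bt,w}(n)\leqslant n^{(\log n)^{o(1)}}$ for every such $\bt$.
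\end{enumerate}
\end{theorem}
\begin{proof}
If $w$ is bounded, then Theorem~\ref{Thm:Degree} applies (theories of depth $0$ generate nothing). Suppose that $w(n)\leqslant(\log\log n)^{o(1)}$, and take a finite $w$-chase sequence with final volume $V$, for a theory of depth $k$. It is also a $W$-chase sequence for $W=w(V)$, so it has at most $(w(V)+1)^k$ rounds. By Lemma~\ref{Lem:Round}, the product of $N+1$ and the volume is at most squared in each round. Hence
$$\log\log V\leqslant\log\log((N+1)n)+(w(V)+1)^k.$$
Let $0<\varepsilon<1$. Since $V\geqslant n$, the last term is at most $\varepsilon\log\log V$ once $n$ is large enough. Then $\log V\leqslant(\log((N+1)n))^{1/(1-\varepsilon)}$, which gives the stated bound.

For the converse directions, we first show that
\begin{equation}\label{Eq:Local}
L_{\bt_k,w}(4y)\geqslant(y/2)^{2^{\binom{k+W-1}{W}}}\quad\text{if }y\geqslant 4\text{ and }1\leqslant W\leqslant\min(w(y),y/2).
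\end{equation}
Take $w'=\min(w,W)$ and $x_*=2y$. For all $x\geqslant x_*$, we have $w'(\lceil x/2\rceil)=w'(2x)=W\leqslant x/4$. These are the only facts about the window used in the proof of the second point of Theorem~\ref{Thm:Degree}. So that proof applies to the $w'$-chase from $s_{2y}$ and yields (\ref{Eq:Local}).

If $w$ is unbounded, then (\ref{Eq:Local}) gives $L_{\bt_2,w}(4y)\geqslant(y/2)^{2^{W+1}}$ for every $W$ and all large $y$. Thus $L_{\bt_2,w}$ has no polynomial bound.

Finally, suppose that $w(y)\geqslant(\log\log y)^\varepsilon$ for some $\varepsilon>0$ and infinitely many $y$. Choose $k$ with $(k-1)\varepsilon\geqslant 2$, and put $W=\lceil(\log\log y)^\varepsilon\rceil$. For all large $y$ of this kind, (\ref{Eq:Local}) gives
$$\log\log L_{\bt_k,w}(4y)\geqslant\binom{k+W-1}{k-1}\geqslant\frac{W^{k-1}}{(k-1)!}\geqslant\frac{(\log\log y)^2}{(k-1)!}.$$
A quasi-polynomial bound would make the left-hand side $O(\log\log y)$. \qed
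\end{proof}

If the window stays above the second threshold, the growth is much faster than this proof indicates. The documents created by postponed calls enlarge the window, which allows still more calls to be postponed. For $\lambda>0$, put
$$w_\lambda(x)=\lceil(\log\log\max(x,4))^\lambda\rceil.$$

\begin{theorem}[Exact Level above the Threshold]\label{Thm:Level}
Let $\lambda>0$, $j=\lceil 1/\lambda\rceil$, and $k\geqslant j+3$.
\begin{enumerate}
\item For every locally simple theory $\bt$ of depth $k$, the function $L_{\bt,w_\lambda}$ has level at most $k-j$.
\item There is $\gamma>0$ such that, for all large $x$, the $w_\lambda$-chase of $\bt_k$ from $s_x$ by the least-rank rule creates at least $F_{k-j}(\lfloor\gamma(\log\log x)^{1/j}\rfloor)$ documents.
\end{enumerate}
Consequently, $L_{\bt_k,w_\lambda}$ has level exactly $k-j$.
\end{theorem}
\begin{proof}
We start with the first point. For integers $m\geqslant 1$, put
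$$q(m)=\lceil m^\lambda\rceil,\qquad G_1(m)=m+2,\qquad G_{r+1}(m)=G_r^{(2q(m))}(m).$$
The functions $G_r$ are increasing, and $G_r\geqslant G_1$. Choose $m_0\geqslant 1$ such that $(N+1)^{q(m)}\leqslant 2^{2^m}$ for all $m\geqslant m_0$. We claim that a segment which executes only instructions of rank at most $r$, where $r\geqslant 1$, and starts with volume $V\leqslant 2^{2^m}$, where $m\geqslant m_0$, ends with volume at most $2^{2^{G_r(m)}}$.

Such a segment generates no instructions of rank $r$. Since $w_\lambda(V)\leqslant q(m)$, Lemma~\ref{Lem:Round} shows that it executes at most $q(m)-1$ instructions of rank $r$ after its first round. If $r=1$, no other step after that round changes the volume. The final volume is therefore at most
$$(N+1)V^2\cdot(N+1)^{q(m)-1}\leqslant 2^{3\cdot 2^m}\leqslant 2^{2^{m+2}}.$$
If $r\geqslant 2$, the segment splits into at most $2q(m)$ parts. Each part is the first round, a single step of rank $r$, or a segment with ranks at most $r-1$. A part that starts with volume at most $2^{2^{m'}}$, where $m'\geqslant m_0$, ends with volume at most $2^{2^{G_{r-1}(m')}}$. For the third kind this is the induction hypothesis, and for the first two it follows from $(N+1)(2^{2^{m'}})^2\leqslant 2^{2^{m'+2}}$. This proves the claim. In particular, $L_{\bt,w_\lambda}(n)\leqslant 2^{2^{G_k(n)}}$ for $n\geqslant m_0$.

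Next we estimate $G_k$. Let $r\leqslant j$ and $\beta=(r-1)\lambda$, so that $0\leqslant\beta<1$. Suppose that $G_r(m)\leqslant m+Cm^\beta$ for some $C$ and all $m$, as is the case for $r=1$. Concavity of $z^{1-\beta}$ gives $G_r(m)^{1-\beta}\leqslant m^{1-\beta}+C$. Iterating this $2q(m)\leqslant 4m^\lambda$ times, we obtain
$$G_{r+1}(m)\leqslant(m^{1-\beta}+4Cm^\lambda)^{1/(1-\beta)}=m\,(1+4Cm^{r\lambda-1})^{1/(1-\beta)}.$$
If $r<j$, then $r\lambda<1$ and the right-hand side is $m+O(m^{r\lambda})$, so the supposition holds for $r+1$. For $r=j$, we conclude that $G_{j+1}(m)\leqslant m^d$ for some $d$ and all $m\geqslant 2$. Hence $G_{j+2}(m)\leqslant m^{d^{2q(m)}}$, and $G_{j+2}$ has level at most $2$. If $i\geqslant 2$ and $G_{j+i}$ is eventually bounded by $F_i^{(a)}$, then for large $m$
$$G_{j+i+1}(m)\leqslant F_i^{(2aq(m))}(m)\leqslant F_{i+1}(m+2aq(m))\leqslant F_{i+1}^{(2)}(m).$$
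So $G_k$ has level at most $k-j$. The same holds for $2^{2^{G_k(n)}}$, because $k-j\geqslant 2$.

\smallskip
We turn to the second point. Condition (\ref{Eq:Small}) holds for $w_\lambda$ with some $x_*$. Put $X_m=4\cdot 2^{2^m}$, so that $X_{m+1}=X_m^2/4$. For integers $m\geqslant k^j$, put
$$p(m)=\lfloor m^{1/j}/k\rfloor,\qquad f_1(m)=m+1,\qquad f_{r+1}(m)=f_r^{(p(m))}(m).$$
The function $p$ is positive and non-decreasing, so each $f_r$ is increasing and $f_r(m)>m$. We claim that for $1\leqslant r\leqslant k$, $m\geqslant k^j$, $x\geqslant X_m$, and $b\leqslant(k-r)p(m)$, the clearing of an $(r,x,b)$-state ends with at least $X_{f_r(m)}$ documents.

For $r=1$, Lemmas~\ref{Lem:Square} and~\ref{Lem:Clear} give at least $x^2/4\geqslant X_{m+1}$ documents. Let $r\geqslant 2$. Since $\lambda\geqslant 1/j$, we have $w_\lambda(\lceil x/2\rceil)\geqslant m^{1/j}\geqslant kp(m)$. Lemma~\ref{Lem:Square} then gives $h+1\geqslant kp(m)-b\geqslant p(m)$. Consider the last $p(m)$ clearings in Lemma~\ref{Lem:Clear}. Their indices satisfy $i<p(m)$, and so $b+i\leqslant(k-r+1)p(m')$ for all $m'\geqslant m$. The first of them starts with weight at least $X_m$, and each later one starts with weight equal to the number of documents left by its predecessor. We apply the induction hypothesis to them in turn, with $m'=m$, $f_{r-1}(m)$, $f_{r-1}^{(2)}(m)$, and so on. This proves the claim.

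It remains to compare $f_k$ with $F_{k-j}$, for which we follow the idea of \cite{KLOW,OW}. Induction on $r$ gives $f_r(m)\geqslant m+p(m)^{r-1}$. Since $p(m)\geqslant m^{1/j}/(2k)$, we get $f_{j+1}(m)\geqslant(1+\delta)m$ for $\delta=(2k)^{-j}$. Put $K=j/\delta$ and $\varphi(u)=(kKu)^j$ for integers $u\geqslant 1$, so that $p(\varphi(u))=Ku$. As $(1+\delta)^{1/\delta}\geqslant 2$, we have
$$f_{j+2}(\varphi(u))\geqslant(1+\delta)^{Ku}\varphi(u)\geqslant 2^{ju}\varphi(u)=\varphi(F_2(u)).$$
Moreover, if $f_{j+i}(\varphi(u))\geqslant\varphi(F_i(u))$ for all $u$, then
$$f_{j+i+1}(\varphi(u))=f_{j+i}^{(Ku)}(\varphi(u))\geqslant\varphi(F_i^{(Ku)}(u))\geqslant\varphi(F_{i+1}(u)).$$
Thus $f_k(\varphi(u))\geqslant F_{k-j}(u)$. Now take $\gamma=1/(2kK)$ and $u=\lfloor\gamma(\log\log x)^{1/j}\rfloor$. Then $\varphi(u)\leqslant\frac12\log\log x$, so $u\geqslant 1$ and $x\geqslant X_{\varphi(u)}$ for large $x$. The claim, applied to the $(k,x,0)$-state $s_x$ with $m=\varphi(u)$, proves the second point.

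\smallskip
Finally, let $x=\lfloor n/2\rfloor$ and $l=k-j\geqslant 3$. For large $n$ we have $2^u\geqslant\log\log n$, and hence $F_{l-1}^{(3)}(u)\geqslant F_2^{(3)}(u)\geqslant n$. Therefore
$$L_{\bt_k,w_\lambda}(n)\geqslant F_l(u)=F_{l-1}^{(u)}(u)\geqslant F_{l-1}^{(u-3)}(n).$$
Since $u$ tends to infinity with $n$, this eventually exceeds every fixed iterate of $F_{l-1}$. \qed
\end{proof}

For example, with a window of size $\lceil\log\log n\rceil$, the fixed theory $\bt_4$ already has non-elementary effects. For every $\lambda>0$ and every primitive recursive function, some $L_{\bt_k,w_\lambda}$ eventually exceeds that function.

\section{Conclusions}

We have shown that the cost of creating documents in loops depends on the order in which instructions are served. With a queue and a constant window $W$, every fixed locally simple theory runs in polynomial time, and the optimal degree for the number of steps at depth $k\geqslant 1$ is $2^{\binom{k+W-1}{W}}$. This guarantee extends to no unbounded window function. Quasi-polynomial bounds persist up to windows of size $(\log\log n)^{o(1)}$, while a window of size $(\log\log n)^\lambda$, for any $\lambda>0$, lets deep enough theories reach arbitrarily high levels of the Ackermann hierarchy. One family of theories without fields gives all of these lower bounds.

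Two questions remain open. Our lower bounds rely on a few instructions being postponed for a long time, so it would be interesting to locate the thresholds when the next instruction is chosen from the window at random. It would also be useful to find syntactic conditions under which the stack and queue orders produce the same documents, since Theorem~\ref{Thm:Time} would then give a tractable class for the original semantics.

\end{document}
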